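# A Short Convergence Proof for Distributed Matrix Scaling in Strongly Connected Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Domínguez-García and Hadjicostis proposed four distributed algorithms that scale the weights of a strongly connected directed graph to a primitive doubly stochastic matrix while the nodes compute an average. We give short proofs that the weights and the node values converge geometrically. For the central algorithm, we observe that each update is a convex combination of a node's outgoing and incoming weight, with a coefficient bounded away from zero on the smaller of the two. This reduces the nonlinear iteration to one linear inequality. The same argument covers sequential updates, and both results hold for all initial scaling factors in $(0,1)$. The eigenvector-based algorithm is treated under the original assumption that its inner iteration is exact. In the remaining algorithm, one time index must be corrected to keep the intermediate weights nonnegative.**

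***Index Terms*—Average consensus, directed graph, doubly stochastic matrix, geometric convergence, matrix scaling.**

## I. Introduction and Background

The nodes of a network can compute the average of their initial values by repeatedly forming weighted sums, provided that the weights make up a primitive doubly stochastic matrix. When links are directed, a node can make its own column sum to one, but its row sum depends on the choices of other nodes.

Domínguez-García and Hadjicostis [1] introduced four algorithms in which each node repeatedly rescales its outgoing weights. Their main result is that, on every strongly connected graph, the weight matrices converge to a primitive doubly stochastic matrix [1, Thms. 2, 4, 5, 6], so that an averaging iteration run in parallel reaches average consensus. The central case is Algorithm 3 [1, Thm. 5], a nonlinear iteration in which a node uses only its own weight and its current row sum. Its rate of convergence was left open in [1], and the same authors later established a geometric rate in [2].

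Other weight balancing rules have been studied as well (see the monograph [3]). These include finite-time methods [4] and linear iterations that can be analyzed spectrally [5], [6]. The rules in [5] are designed to move each node's outgoing weight toward its incoming weight.

In this paper, we reprove the main result of [1] for all four algorithms, with geometric rates, using only textbook facts about matrices. The proof for Algorithm 3 consists of Lemma 1, Lemma 2, and Theorem 4, and it does not depend on the analysis of the other algorithms.

Our general tools are known. Dividing by a Perron vector and tracking the largest and smallest entries are classical devices for nonnegative matrices and consensus [7], [8], and similar ratios underlie push-sum [9]. The principle that a one-sided condition forces consensus under strong connectivity appears in work of Shi and Johansson [10] and of Proskurnikov, Calafiore, and Cao [11]. Our contribution is to show that the rule of [1] has this one-sided structure. Section IV-E compares the resulting proof with earlier work.

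Section II fixes notation and gives a convergence criterion. Section III reduces average consensus to convergence of the weights. Section IV analyzes the four algorithms, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $I$ for the identity matrix, and $A'$ for the transpose of $A$. Inequalities between vectors are entrywise. A sequence converges *geometrically* if its $k$th term is within $C\rho^k$ of its limit, for some $C$ and some $\rho\in(0,1)$. These constants may depend on the graph and on the initial data.

### B. Graph and Weight Matrices

Throughout, the graph is directed and strongly connected, with $n\ge2$ nodes and no self-loops. Node $j$ has in-neighbor set $\mathcal N_j^-$ and out-degree $\mathcal D_j^+$. Let $\overline P(j,i)=1/\mathcal D_i^+$ if $i\in\mathcal N_j^-$, and $\overline P(j,i)=0$ otherwise. This matrix is irreducible and column stochastic.

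A vector $\delta$ of scaling factors defines the weight matrix

$$P(\delta)=\overline P\Delta+I-\Delta,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_n). \tag{1}$$

Node $j$ thus has self-weight $1-\delta_j$, total outgoing weight $\delta_j$, and total incoming weight $(\overline P\delta)_j$. Every column of $P(\delta)$ sums to one.

### C. Ancillary Results

We use three standard facts about an irreducible column stochastic $n\times n$ matrix $A$ [12, Ch. 8].

- **(F1)** The solutions of $Aw=w$ are the multiples of one positive vector.
- **(F2)** All entries of $(I+A)^n$ are positive. If $A$ has a positive diagonal entry, then $A$ is primitive.
- **(F3)** If $A$ is primitive, then $A^k\to w\mathbf 1'$ geometrically, where $Aw=w$ and $\mathbf 1'w=1$.

Fix a positive vector $v$ with $\overline Pv=v$. It is used only in the analysis. Since $P(\delta)x-x=(\overline P-I)\Delta x$, (F1) gives

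$$P(\delta)x=x\iff \Delta x\text{ is a multiple of }v. \tag{2}$$

In particular, the rows of $P(\delta)$ sum to one exactly when $\delta$ is a multiple of $v$. By (F2), $P(\delta)$ is column stochastic and primitive whenever $\delta\in(0,1]^n$ and $\delta\ne\mathbf 1$.

For each algorithm, we will prove that the iterates $\delta[k]$ have the following properties.

- **(S1)** $\delta[k]\in(0,1)^n$ for all $k$. Hence every $P[k]:=P(\delta[k])$ is primitive and column stochastic.
- **(S2)** $\delta[k]$ converges geometrically to a multiple $\delta^*$ of $v$, with $\delta^*\in(0,1]^n$ and $\delta^*\neq\mathbf 1$. Hence $P[k]$ converges geometrically to the primitive doubly stochastic matrix $P(\delta^*)$.

To measure progress, define

$$y_j[k]=\frac{\delta_j[k]}{v_j},\qquad m[k]=\min_j y_j[k],\qquad M[k]=\max_j y_j[k].$$

**Lemma 1:** Suppose that (S1) holds, $m[k]$ is nondecreasing, $M[k]$ is nonincreasing, and $M[k]-m[k]\to0$ geometrically. Then (S2) holds.

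*Proof:* The sequences $m[k]$ and $M[k]$ have a common limit $\gamma\ge m[0]>0$, and $|y_j[k]-\gamma|\le M[k]-m[k]$. Thus $\delta[k]\to\delta^*=\gamma v\in(0,1]^n$ geometrically. At a node $i$ with $y_i[0]=M[0]$, we have $\delta_i^*\le M[0]v_i=\delta_i[0]<1$. ■

## III. Average Consensus via Weight Matrix Scaling

### A. The Averaging Iteration

Node $j$ holds a value $u_j$, and the nodes seek the average $\overline u=\mathbf 1'u/n$. While a scaling algorithm produces the matrices $P[k]$, they run

$$x[k+1]=P[k]x[k],\qquad x[0]=u. \tag{3}$$

### B. The Scaling Rule

All four algorithms of [1] start from

$$\delta_j[0]=\frac{\mathcal D_j^+}{1+\mathcal D_j^+}\in\left[\tfrac12,1\right). \tag{4}$$

Algorithms 2–4 replace $\delta_j$ by $f(\delta_j,e)$, where $e$ is a positive number specified by the algorithm and

$$f(d,e)=\begin{cases}de,& e\le1,\\[2pt] 1-\dfrac{1-d}{e},& e>1.\end{cases} \tag{5}$$

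Since $f$ maps $(0,1)\times(0,\infty)$ into $(0,1)$, these three algorithms satisfy (S1).

### C. Convergence Analysis of the Averaging Iteration

The following statement contains [1, Thm. 1]. Its proof is a standard perturbation argument.

**Theorem 1:** Suppose that the columns of each $P[k]$ sum to one and that $P[k]\to P$, where $P$ is primitive and doubly stochastic. Then the solution of (3) converges to $\overline u\mathbf 1$. If $P[k]$ converges geometrically, so does $x[k]$.

*Proof:* Let $J=\mathbf 1\mathbf 1'/n$ and $z[k]=x[k]-\overline u\mathbf 1$. Iteration (3) preserves the sum of the entries, so $Jz[k]=0$ and

$$z[k+1]=(P[k]-J)z[k]+b[k],\qquad b[k]=\overline u\,(P[k]-P)\mathbf 1 .$$

By (F3), $(P-J)^t=P^t-J\to0$. Hence $P-J$ has spectral radius below one, and therefore has norm below one in some induced norm [12, Sec. 5.6]. Choose $q\in(0,1)$ and $K$ such that $\|P[k]-J\|\le q$ for $k\ge K$. Then

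$$\|z[k]\|\le q^{k-K}\|z[K]\|+\sum_{t=K}^{k-1}q^{k-1-t}\|b[t]\|.$$

The right side tends to zero because $b[t]$ does, and it does so geometrically if $b[t]$ does. ■

## IV. Distributed Scaling to Doubly Stochastic Form

We number the algorithms as in [1].

### A. Algorithm 1

*1) Algorithm Formulation:* Starting from (4) and $\pi[0]=\eta[0]=\mathbf 1$, the nodes compute $\pi[k+1]=P[0]\pi[k]$ and

$$\eta_j[k+1]=\max\Big\{\pi_j[k+1],\ \max_{i\in\mathcal N_j^-\cup\{j\}}\eta_i[k]\Big\}, \tag{6}$$

and they set $\delta_j[k]=\delta_j[0]\pi_j[k]/\eta_j[k]$. In [1], the first argument in (6) is printed as $\pi_j[k]$. Remark 1 covers that version.

*2) Convergence Analysis:* Here the limit can be computed directly, as in [1].

**Theorem 2:** Algorithm 1, with update (6), satisfies (S1) and (S2).

*Proof:* Property (S1) follows from $0<\pi_j[k]\le\eta_j[k]$. By (F3), $\pi[k]$ converges geometrically to a positive fixed vector $\pi^*$ of $P[0]$. By (2), $\delta_j[0]\pi_j^*=\alpha v_j$ for all $j$ and some $\alpha>0$.

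Let $h[k]=\max_{t\le k}\max_l\pi_l[t]$. Since $0\le h[k+1]-h[k]\le\|\pi[k+1]-\pi[k]\|_\infty$, this sequence converges geometrically to some $h^*\ge\max_j\pi_j^*$. Maxima propagate along one edge per step, so $h[k-n]\le\eta_j[k]\le h[k]$ for $k\ge n$. Therefore $\delta[k]\to\delta^*=(\alpha/h^*)v$ geometrically, and $0<\delta_j^*\le\delta_j[0]<1$. ■

*Remark 1:* With the index printed in [1], the proof of (S2) is unchanged and Theorem 1 still applies. However, (S1) can fail. On the bidirectional star with three leaves, the center gets $\delta_j[1]=\frac34\cdot\frac74>1$, so its self-weight is negative. □

### B. Algorithm 2

*1) Algorithm Formulation:* Starting from (4), the weights change once every $k_0$ steps of (3). In this subsection, iterates are indexed by the number $r$ of changes made. The update is

$$\delta_j[r+1]=f(\delta_j[r],\pi_j[r]),$$

where $\pi[r]$ is the positive fixed vector of $P(\delta[r])$ whose entries sum to $n$. The nodes obtain $\pi[r]$ by an inner iteration. As in [1, Thm. 4], we assume that it is obtained exactly.

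*2) Convergence Analysis:* Each update lowers the largest of the $y_j$ to their harmonic mean.

**Theorem 3:** With exact vectors $\pi[r]$, Algorithm 2 satisfies (S1) and (S2). Moreover, $\pi[r]\to\mathbf 1$ and

$$M[r+1]-m[r+1]\le\left(1-\tfrac1n\right)(M[r]-m[r]). \tag{7}$$

*Proof:* We omit $r$ and mark updated quantities by a superscript $+$. We maintain the invariant that $\delta_j\ge\frac12$ whenever $y_j<M$, which holds initially by (4).

By (2), $\pi_j=\alpha/y_j$ for some $\alpha$. Since $\sum_j\pi_j=n$, the number $\alpha$ is the harmonic mean of the $y_j$. It is at most their arithmetic mean, so

$$m\le\alpha\le M-(M-m)/n.$$

If $y_j\ge\alpha$, as happens for at least one node, then $\pi_j\le1$ and $y_j^+=\pi_jy_j=\alpha$. If $y_j<\alpha$, then $\pi_j>1$ and $\delta_j\ge\frac12$, so

$$0<\delta_j^+-\delta_j=(\pi_j-1)\frac{1-\delta_j}{\pi_j}\le(\pi_j-1)\delta_j .$$

In this case $y_j<y_j^+\le\pi_jy_j=\alpha$.

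Hence $M^+=\alpha$ and $m^+\ge m$, which gives (7). A node with $y_j^+<M^+$ must be in the second case, so $\delta_j^+>\frac12$ and the invariant persists. Lemma 1 now gives (S2). Finally, $m/M\le\pi_j\le M/m$ shows that $\pi[r]\to\mathbf 1$. ■

### C. Algorithm 3

*1) Algorithm Formulation:* At every step, all nodes apply (5) with $e$ equal to their current row sum:

$$\delta_j[k+1]=f(d,\,1-d+s),\qquad d=\delta_j[k],\quad s=(\overline P\delta[k])_j. \tag{8}$$

*2) Convergence Analysis:* We first rewrite both branches of the rule as averages.

**Lemma 2:** Let $0<d<1$ and $s>0$. Then $d^+=f(d,1-d+s)$ is a convex combination of $d$ and $s$ in which the smaller of the two has coefficient at least $d$.

*Proof:* If $s\le d$, then

$$d^+=d\cdot s+(1-d)\cdot d.$$

If $s>d$, then $d^+=s/(1-d+s)\in(0,1)$. Clearing the denominator gives

$$d^+=d^+\cdot d+(1-d^+)\cdot s.$$

Thus $d^+$ lies between $d$ and $s$, and the coefficient of $d$ is $d^+\ge d$. ■

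**Theorem 4:** For every $\delta[0]\in(0,1)^n$, Algorithm 3 satisfies (S1) and (S2).

*Proof:* We have $m[k]v\le\delta[k]\le M[k]v$. Since $\overline P$ is nonnegative and fixes $v$, the vector $\overline P\delta[k]$ obeys the same bounds. By Lemma 2, so does $\delta[k+1]$. Thus $m[k]$ is nondecreasing and $M[k]$ is nonincreasing. In particular, every $\delta_j[k]$ is at least

$$c:=m[0]\min_i v_i\in(0,1).$$

Fix $k$, and for $t\ge k$ consider the gap $g[t]=M[k]v-\delta[t]\ge0$. Note that $\overline Pg[t]=M[k]v-\overline P\delta[t]$. By Lemma 2, $g_j[t+1]$ is therefore a convex combination of the nonnegative numbers $g_j[t]$ and $(\overline Pg[t])_j$, with coefficient at least $c$ on the larger. Hence

$$g_j[t+1]\ge c\max\{g_j[t],(\overline Pg[t])_j\}, \tag{9}$$

and so

$$g[t+1]\ge Bg[t],\qquad B=\tfrac c2(I+\overline P). \tag{10}$$

By (F2), there is $\beta\in(0,1)$, independent of $k$, such that $B^n(j,i)v_i\ge\beta v_j$ for all $i,j$. Choose $i$ with $y_i[k]=m[k]$, so that $g_i[k]=(M[k]-m[k])v_i$. Applying (10) $n$ times gives, for every $j$,

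$$g_j[k+n]\ge B^n(j,i)\,g_i[k]\ge\beta\,(M[k]-m[k])\,v_j .$$

This says that $M[k+n]\le M[k]-\beta(M[k]-m[k])$. Consequently,

$$M[k+n]-m[k+n]\le(1-\beta)(M[k]-m[k]),$$

and Lemma 1 completes the proof. ■

*Remark 2:* In Lemma 2, the coefficient of the larger number is a self-weight, either $1-d$ or $1-d^+$. Consensus theorems that require uniformly positive coefficients would need a lower bound on these self-weights. Measuring the gap from above removes that need. □

*Example 1:* For the five-node graph of [1, Fig. 1], one may take $v=[4,2,7,4,8]'$. Initialization (4) gives $m[0]=1/14$ and $M[0]=1/3$. The limit reported in [1, Fig. 5] corresponds to $\delta^*\approx0.1061\,v$, in agreement with Theorem 4. □

### D. Algorithm 4

*1) Algorithm Formulation:* In iteration $k$, the nodes update one at a time, each exactly once. Node $j$ applies (8), computing $s$ from the most recent values of its in-neighbors. The order is arbitrary and may vary with $k$.

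*2) Convergence Analysis:* Sequential updating costs one more factor of $c$ in (10).

**Theorem 5:** For every $\delta[0]\in(0,1)^n$ and every choice of orders, Algorithm 4 satisfies (S1) and (S2). The weight matrices formed within the iterations have the same limit as $P[k]$.

*Proof:* As in the proof of Theorem 4, each single update preserves the bounds $m[k]v\le\delta\le M[k]v$. Define $c$, $B$, and $g[t]$ as there, and let $\tilde g$ be the gap vector just before node $j$ updates in iteration $t$. Then (9) holds with $\tilde g$ in place of $g[t]$ on the right.

Since $\tilde g_j=g_j[t]$, we first obtain $g[t+1]\ge cg[t]$. Each $\tilde g_i$ equals $g_i[t]$ or $g_i[t+1]$, so $\tilde g\ge cg[t]$. Therefore

$$g_j[t+1]\ge(B\tilde g)_j\ge(cBg[t])_j .$$

The rest of the proof of Theorem 4 applies with $cB$ in place of $B$. Finally, during iteration $k$ the factor of node $j$ is either $\delta_j[k]$ or $\delta_j[k+1]$, and both tend to $\delta_j^*$. ■

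**Corollary 1:** Let the weights in (3) be generated by any of Algorithms 1–4, under the hypotheses of Theorems 2–5, respectively. Then $x[k]$ converges geometrically to $\overline u\mathbf 1$, and in particular is bounded.

*Proof:* Combine (S2) with Theorem 1. For Algorithm 2, holding each matrix for a fixed number $k_0$ of steps preserves geometric convergence. ■

### E. Comparison to Existing Work

The analysis of Algorithms 3 and 4 in [1] tracks the total imbalance $\varepsilon[k]=\|P[k]\mathbf 1-\mathbf 1\|_1$. It studies single-node updates in two lemmas, combines them according to the signs of the imbalances, and argues that $\varepsilon[k]$ decreases strictly while it is positive. Existence and positivity of the limiting factors require further arguments. In our proof, the monotone bounds $m[k]$ and $M[k]$ give convergence, positivity, primitivity, and the rate together. This also avoids a difficulty, because the strict decrease asserted in [1] can fail.

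*Example 2:* Run Algorithm 3 from (4) on the graph formed by the paths $1\to2\to4\to6$, $1\to3\to5\to6$, and $6\to7\to1$. Then

$$\begin{aligned}
P[0]\mathbf 1-\mathbf 1&=\tfrac16\,[-1,-1,-1,0,0,3,0]',\\
\delta[1]&=\left[\tfrac59,\tfrac5{12},\tfrac5{12},\tfrac12,\tfrac12,\tfrac23,\tfrac12\right]',\\
P[1]\mathbf 1-\mathbf 1&=\tfrac1{36}\,[-2,-5,-5,-3,-3,12,6]'.
\end{aligned}$$

Thus $\varepsilon[1]=\varepsilon[0]=1$. □

The closest later result is the rate theorem of [2], and we claim no priority for geometric convergence of Algorithm 3. We have had access only to the abstract and opening of [2] and to a summary of [3], so we cannot compare our argument step by step with theirs. Rate estimates for Algorithms 1 and 2 already appear in [1].

The doubly stochastic algorithm of [5] uses a different update rule. Its geometric rate is derived there from a small initialization, which depends on a bound on $n$ and is used to make the iteration linear. Theorem 4 handles the nonlinear rule (8) from every starting point in $(0,1)^n$. The passage from (9) to a contraction follows the pattern of the one-sided consensus arguments in [10], [11], but it uses no theorem from those papers.

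## V. Concluding Remarks

The matrix $P(\delta)$ has unit row sums exactly when the ratios $\delta_j/v_j$ agree, so the scaling problem of [1] is a consensus problem for these ratios. Algorithms 3 and 4 solve it by local averaging, and Algorithm 2 solves it by lowering the largest ratio to the harmonic mean. Together with a direct computation for Algorithm 1, this proves the main convergence result of [1] with geometric rates. Like [1, Thm. 4], our analysis of Algorithm 2 assumes exact eigenvectors. We have not treated the error caused by stopping its inner iteration after finitely many steps.
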